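\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\title{A short proof of $\eps$-fractional core stability in Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition of the agents of a Hedonic Game is $\eps$-fractional core-stable if a random
coalition blocks it with probability below $\eps$. Fioravanti, Flammini, Kodric and Varricchio
proved that in every simple fractional Hedonic Game with $n$ agents such a partition can be
computed efficiently for $\eps=2^{-\Omega(n^{1/3})}$, under the uniform distribution. We give
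a short proof that uses one degree threshold and one tail estimate. Its main observation is
that a greedy packing of equal-sized stars yields a good partition whether or not the stars
can be filled. The proof gives the stronger bound $2^{-\Omega(\sqrt n)}$ and applies to all
$\lambda$-bounded distributions, which answers a question of those authors. We also give a
shorter proof of their companion theorem on anonymous games.
\end{abstract}

\section{Introduction}
In a Hedonic Game (HG)~\cite{DG80}, agents are divided into coalitions, and each of them cares
only about who belongs to her own. A partition is core-stable if there is no coalition whose
members would all gain by forming it. Even very restricted games can lack such a
partition~\cite{ABBHOP19,BKS01}. Fioravanti, Flammini, Kodric and Varricchio~\cite{FFKV}
therefore asked for partitions that are blocked by only an $\eps$-fraction of the coalitions.

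Their main theorem~\cite[Theorem~5.1]{FFKV} concerns simple fractional HGs, where an agent's
utility is the proportion of her coalition made up of her friends. It says that
$\eps=2^{-\Omega(n^{1/3})}$ can be achieved efficiently, even if the preferences must first be
learned from uniformly sampled coalitions. The proof finds many \emph{green} agents, who are
unlikely to gain in a random coalition. Most of the work goes into placing these agents at the
centres of stars whose sizes depend on their degrees. This requires sorting the agents, a
priority rule and a count showing that enough neighbours remain available, and a merging step
for when they do not. Three ranges of degrees are then estimated separately.

\paragraph{Our Contribution.}
We show that this machinery can be removed. We give all stars the same target size and make no
attempt to ensure that they reach it. If many stars are filled, their centres are green. If
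many are not, then their centres have all their friends inside the union of the stars, and they
are green when this small union is used as a single coalition. The only other case is that most
agents like almost everyone, and then one large coalition suffices.

This argument proves the theorem of~\cite{FFKV} in full, including learning and running time,
and improves the exponent from $n^{1/3}$ to $\sqrt n$ (Theorem~\ref{thm:fhg}). A parity argument
replaces the rank computation in the learning phase. It works for every $\lambda$-bounded
distribution, an extension left open in~\cite{FFKV}. In Section~\ref{sec:anon}, which the main
proof does not use, we also shorten the proof of their theorem on anonymous
HGs~\cite[Theorem~6.1]{FFKV}. The only external result we need is Hoeffding's inequality.

\section{Related Work}
\paragraph{Core stability and Hedonic Games.}
HGs are surveyed in~\cite{AS16}, and fractional HGs are due to Aziz et al.~\cite{ABBHOP19}.
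Other relaxations of the core restrict the size of a blocking coalition or the gain of its
members~\cite{FMM21,DP24}. The closest work to ours is~\cite{FFKV}, and we know of no later
proof or improvement of its main theorem. From it we take the strategy of counting green
agents, the distinction between high and low degrees, and the use of stars and of a large
coalition of common friends. Our additions are the use of unfilled stars and the resulting
single estimate for all green agents. We select mutual friends by the standard greedy proof of
Tur\'an's bound on independent sets~\cite{Turan41}.

\paragraph{PAC-stabilizability.}
Sliwinski and Zick~\cite{SZ17} began the study of learning preferences and stable partitions
from samples. Bounded distributions come from Bartlett and Williamson~\cite{BW91}. They were
applied to HGs in~\cite{FFKV-AAAI}, where green agents already appear. Recovering friendships
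from linear equations is done in~\cite{FFKV}. We solve the equations modulo~$2$, as in the
classical algorithm for learning parities~\cite{HSW92}.

\section{Preliminaries}
\subsection{Hedonic Games}
Let $N$ be a set of $n$ agents. A \emph{coalition} is a non-empty subset of $N$, and agent $i$
has a value $v_i(C)$ for each coalition $C\ni i$. For a partition $\pi$ of $N$, let $\pi(i)$ be
the part containing $i$, and put $v_i(\pi)=v_i(\pi(i))$. Agent $i$ \emph{gains in} $C$ if
$i\in C$ and $v_i(C)>v_i(\pi)$. A coalition \emph{blocks} $\pi$ if all its members gain in it.

\paragraph{Simple fractional Hedonic Games.}
Each agent $i$ has a set of \emph{friends} $F_i\subseteq N\setminus\{i\}$. Friendship need not
be mutual. We write $E_i=N\setminus F_i$, so that $i\in E_i$. The valuations are
\[
v_i(C)=\frac{|C\cap F_i|}{|C|}=1-\frac{|C\cap E_i|}{|C|}.
\]

\paragraph{Anonymous Hedonic Games.}
Here $v_i(C)$ depends only on $s=|C|$, and we denote it by $v_i(s)$.

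\subsection{Epsilon-core, learning, and computation efficiency}
\begin{definition}[\cite{FFKV}]
Let $\D$ be a distribution on $2^N$. A partition $\pi$ is \emph{$\eps$-fractional core-stable}
($\eps$-FC) with respect to $\D$ if $\Pr_{C\sim\D}[C\text{ blocks }\pi]<\eps$.
\end{definition}

A \emph{sample} is a set $C\sim\D$ together with the values $v_i(C)$ for $i\in C$. Samples are
independent, and \emph{confidence} means probability over the samples. As in~\cite{FFKV}, an
algorithm is \emph{efficient} if its learning phase is polynomial in $n$, $1/\eps$ and
$\log(1/\delta)$, where $1-\delta$ is the confidence, and it then computes the partition in
polynomial time. If the valuations are given, our algorithms need no samples and always succeed.

\subsection{Hoeffding's inequality and \texorpdfstring{$\lambda$}{lambda}-bounded distributions}
Let $U$ be the uniform distribution on $2^N$. For a non-empty $X\subseteq N$ and $a>0$,
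Hoeffding's inequality~\cite{Hoeffding63} gives
\begin{equation}\label{eq:hoeffding}
\Pr_{C\sim U}\Big[|C\cap X|\le \tfrac{|X|}{2}-a\Big]
=\Pr_{C\sim U}\Big[|C\cap X|\ge \tfrac{|X|}{2}+a\Big]\le e^{-2a^2/|X|}.
\end{equation}
For a constant $\lambda\ge1$, the distribution $\D$ is \emph{$\lambda$-bounded} if no subset of
$N$ is more than $\lambda$ times as likely as another. The case $\lambda=1$ is $\D=U$. Some
subset has probability at least $2^{-n}$ and some subset has probability at most $2^{-n}$, so
all these probabilities lie in $[2^{-n}/\lambda,\;\lambda2^{-n}]$. Hence every event $A$ satisfies
\begin{equation}\label{eq:compare}
\Pr\nolimits_U[A]/\lambda\;\le\;\Pr\nolimits_\D[A]\;\le\;\lambda\Pr\nolimits_U[A].
\end{equation}

\section{Simple Fractional Hedonic Games}\label{sec:fhg}
The case $\lambda=1$ of the following statement implies~\cite[Theorem~5.1]{FFKV}.

\begin{theorem}\label{thm:fhg}
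Let $\D$ be $\lambda$-bounded and let $\delta\in(0,1)$. For any simple fractional HG,
$m\ge4\lambda\,(n+\ln(n/\delta))$ samples suffice to compute, in polynomial time and with
confidence $1-\delta$, a partition that is $\eps$-FC with respect to $\D$ for every
$\eps\ge 8\lambda\cdot2^{-\sqrt n/16}$.
\end{theorem}

\subsection{Computing an \texorpdfstring{$\eps$}{epsilon}-fractional core-stable partition}
Set
\[
t=\lceil2\sqrt n\,\rceil,\qquad k=\lfloor n/(8t)\rfloor,
\qquad\text{so that}\qquad n/t\le t/4\quad\text{and}\quad 2kt\le n/4 .
\]
Since $t\le2\sqrt n+1$, we have $k>\sqrt n/16-2$. If $k=0$, the bound in the theorem exceeds $1$
and any partition will do. So assume $k\ge1$, which gives $t\le n$.

Call agent $i$ \emph{picky} if $|E_i|\ge t$. Say that two distinct agents \emph{clash} if they
are not mutual friends. Algorithm~\ref{alg} packs stars around picky agents if at least half of
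the agents are picky. Otherwise it builds one large coalition around $k$ agents who are not.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{An $\eps$-FC partition for a simple fractional HG}\label{alg}
Recover the sets $F_i$ from the samples (Lemma~\ref{lem:learn})\;
\eIf{at least $n/2$ agents are picky}{
  $R\gets\emptyset$\;
  \For{$2k$ rounds}{
    Choose any picky agent $i\notin R$\;
    Form a \emph{star} from its \emph{centre} $i$ and $t-1$ agents of $F_i\setminus R$
      (all of them, if there are fewer)\;
    Add the members of the star to $R$\;
  }
  \lIf{at least $k$ stars have size $t$}{\Return the $2k$ stars and $N\setminus R$}
  \lElse{\Return $\{R,\,N\setminus R\}$}
}{
  $P\gets$ the set of non-picky agents;\quad $K\gets\emptyset$\;
  \For{$k$ rounds}{
    Choose an agent $i\in P$ who clashes with the fewest members of $P$\;
    Move $i$ from $P$ to $K$, and delete from $P$ everyone who clashes with $i$\;
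  }
  \Return $\{Q,\,N\setminus Q\}$, where $Q=\bigcap_{i\in K}(F_i\cup\{i\})$ (omit an empty part)\;
}
\end{algorithm}

We begin with the learning phase.

\begin{lemma}\label{lem:learn}
From $m\ge4\lambda\,(n+\ln(n/\delta))$ samples, all the sets $F_i$ can be recovered in
polynomial time with confidence $1-\delta$.
\end{lemma}
\begin{proof}
Each sample $C\ni i$ reveals $|C\cap F_i|=|C|\,v_i(C)$. Modulo $2$, this is a linear equation
for the indicator vector of $F_i\subseteq N\setminus\{i\}$, and we solve these equations by
Gaussian elimination. A wrong solution differs from the true one on a non-empty set
$X\subseteq N\setminus\{i\}$ such that $|C\cap X|$ is even for every sample $C\ni i$. Exactly a
quarter of all subsets of $N$ contain $i$ and have odd intersection with $X$. By~\eqref{eq:compare},
each sample therefore rules out the pair $(i,X)$ with probability at least $1/(4\lambda)$. So
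some pair survives with probability at most $n2^ne^{-m/(4\lambda)}\le\delta$.
\end{proof}

Unlike the definition in~\cite{FFKV}, ours describes a green agent directly by the coalition
she is in.

\begin{definition}\label{def:green}
Agent $i$ is \emph{green} in $\pi$ if one of the following holds:
\begin{enumerate}[(a),itemsep=0pt]
\item $\pi(i)$ contains all her friends, and $|\pi(i)|\le n/4$;
\item $\pi(i)\setminus\{i\}$ contains only her friends, and $|\pi(i)|\ge3n/4$;
\item $\pi(i)\setminus\{i\}$ contains only her friends, $|\pi(i)|=t$, and $i$ is picky.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:green}
If $i$ is green in $\pi$, then $\Pr_{C\sim U}[\,i\text{ gains in }C\,]\le e^{-t/8}$.
\end{lemma}
\begin{proof}
Suppose that $i$ gains in $C$. In case (a), $|F_i|/|C|\ge v_i(C)>|F_i|/|\pi(i)|$, so $|C|<n/4$.
In the other two cases $v_i(\pi)=1-1/|\pi(i)|$, so gaining means
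\[
|C|>|\pi(i)|\cdot|C\cap E_i| .
\]
In case (b) this gives $|C|>3n/4$, because $i\in C\cap E_i$. In case (c) it gives
$|C\cap E_i|<n/t\le t/4\le|E_i|/4$. Thus in each case $C$ lies in one tail
of~\eqref{eq:hoeffding}, with $X=N$ or $X=E_i$ and with $a=|X|/4$. That tail has probability at
most $e^{-|X|/8}\le e^{-t/8}$.
\end{proof}

\begin{lemma}\label{lem:many}
Given the true sets $F_i$, Algorithm~\ref{alg} returns a partition with at least $k$ green agents.
\end{lemma}
\begin{proof}
Suppose first that at least $n/2$ agents are picky. Throughout the loop $|R|\le2kt\le n/4$, so a
picky agent outside $R$ is always available, and the stars are disjoint. If at least $k$ stars
have size $t$, their centres are green by (c). Otherwise at least $k$ stars are smaller. The
centre of such a star took every friend of hers that was not yet in $R$. So all her friends lie
in the final set $R$, and she is green in $\{R,N\setminus R\}$ by (a).

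Suppose now that more than $n/2$ agents are non-picky. In any round, $P$ contains at most
$\sum_{i\in P}|E_i|<t|P|$ clashing pairs, so the chosen agent clashes with fewer than $2t$ members
of $P$. Each round thus removes at most $2t$ agents from $P$, and since $2kt\le n/4$, the set $P$
never runs out. The $k$ members of $K$ are mutual friends, so $K\subseteq Q$.\footnote{This is
why we work with clashes. If each chosen agent only expelled her own non-friends, as in the
corresponding branch of the algorithm of~\cite{FFKV}, a later choice could expel an earlier one.}
Each of them excludes fewer than $t$ agents from $Q$, so $|Q|\ge n-kt\ge3n/4$. Hence they are
all green by (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fhg}]
Algorithm~\ref{alg} runs in polynomial time, and with confidence $1-\delta$ it recovers the
true sets $F_i$. In that event, fix $k$ green agents of its output $\pi$. A blocking coalition
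either contains none of them, or contains one who gains in it. By Lemma~\ref{lem:green} and
$t\ge4n/t\ge32k$,
\[
\Pr_{C\sim U}[C\text{ blocks }\pi]\;\le\;2^{-k}+ke^{-4k}\;<\;2\cdot2^{-k}\;<\;8\cdot2^{-\sqrt n/16}.
\]
By~\eqref{eq:compare}, passing from $U$ to $\D$ costs a factor of at most $\lambda$.
\end{proof}

\section{Anonymous Hedonic Games}\label{sec:anon}
For anonymous HGs, \cite[Theorem~6.1]{FFKV} treats every
$\eps\ge4\lambda\cdot2^{-c(\lambda)n^{1/3}}$, where $c(\lambda)=1/\sqrt{13(\lambda+1)}$. Since
$c(\lambda)<1/2$, the next statement implies it.

\begin{theorem}\label{thm:anon}
Let $\D$ be $\lambda$-bounded, $\delta\in(0,1)$ and $\eps\ge4\lambda\cdot2^{-n^{1/3}/2}$. For any
anonymous HG, $m\ge(4n^2/\eps)\ln(n^2/\delta)$ samples suffice to compute efficiently, with
confidence $1-\delta$, a partition that is $\eps$-FC with respect to $\D$.
\end{theorem}

We keep the pigeonhole argument of~\cite{FFKV}. The simplification is that,
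by~\eqref{eq:compare}, the window of relevant sizes can be centred at $n/2$ whatever $\D$ is. So
there is no need to estimate the mean size under $\D$ or to prove concentration around it.

\begin{proof}
Call a pair $(i,s)$ with $1\le s\le n$ \emph{seen} if some sample of size $s$ contains $i$. The
value $v_i(s)$ is then known. A pair with $\Pr_\D[i\in C,\ |C|=s]\ge\eps/(4n^2)$ remains unseen
with probability at most $e^{-m\eps/(4n^2)}\le\delta/n^2$. So with confidence $1-\delta$ all such
pairs are seen, and we assume that they are.

Let $x=n^{1/3}/2$, and let $I$ be the set of sizes $1\le s\le n$ with $|s-n/2|\le n^{2/3}/2$. Then
$1\le|I|\le2n^{2/3}$. Each agent $i$ votes for her best size $s\in I$ among those with $(i,s)$
seen, or for any size in $I$ if there is none. Some size $s^*$ receives at least $n/|I|\ge x$
votes. Form $\lfloor n/s^*\rfloor$ coalitions of size $s^*$, placing the voters for $s^*$ first,
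and put any remaining agents together. The coalitions of size $s^*$ hold more than $n/2\ge x$
agents, so the set $K$ of voters for $s^*$ placed in them has $|K|\ge x$.

An agent $i\in K$ cannot gain in $C$ if $|C|\in I$ and $(i,|C|)$ is seen. Hence a blocking
coalition $C$ satisfies one of the following:
\[
(i,|C|)\text{ is unseen for some }i\in C,\qquad
\big||C|-n/2\big|>n^{2/3}/2,\qquad
C\cap K=\emptyset .
\]
Summing over the at most $n^2$ unseen pairs, the first event has probability less than $\eps/4$
under $\D$. By~\eqref{eq:hoeffding} and~\eqref{eq:compare}, the other two have total probability
at most $\lambda(2e^{-x}+2^{-x})\le3\lambda2^{-x}\le3\eps/4$.
\end{proof}

\section{Conclusions and Future Work}
The main theorem of~\cite{FFKV} follows, with a better exponent and for more distributions, from
two greedy constructions and one application of Hoeffding's inequality.

\paragraph{Limitations.}
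We have not optimized the constants. We also do not revisit the sharper bound
of~\cite[Theorem~6.2]{FFKV} for the subclass of single-peaked anonymous games.

\paragraph{Future directions.}
Some simple fractional HGs have an empty core~\cite{ABBHOP19}, so under the uniform distribution
no general guarantee can go below $2^{-n}$. Our construction stops at exponent $\sqrt n$ because
it spends about $\sqrt n$ agents on each green one. We leave open whether
$\eps=2^{-\Omega(n)}$ is always achievable.

\begin{thebibliography}{99}\small
\bibitem{ABBHOP19} H.~Aziz, F.~Brandl, F.~Brandt, P.~Harrenstein, M.~Olsen, and D.~Peters.
Fractional hedonic games. \emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

\bibitem{AS16} H.~Aziz and R.~Savani. Hedonic games. In \emph{Handbook of Computational Social
Choice}, pages 356--376. Cambridge University Press, 2016.

\bibitem{BKS01} S.~Banerjee, H.~Konishi, and T.~S\"onmez. Core in a simple coalition formation
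game. \emph{Social Choice and Welfare}, 18:135--153, 2001.

\bibitem{BW91} P.~L. Bartlett and R.~C. Williamson. Investigating the distribution assumptions
in the PAC learning model. In \emph{COLT}, 1991.

\bibitem{DP24} T.~Demeulemeester and J.~Peters. Quantifying core stability relaxations in
hedonic games. arXiv:2412.01666, 2024.

\bibitem{DG80} J.~H. Dr\`eze and J.~Greenberg. Hedonic coalitions: optimality and stability.
\emph{Econometrica}, 48(4):987--1003, 1980.

\bibitem{FMM21} A.~Fanelli, G.~Monaco, and L.~Moscardelli. Relaxed core stability in fractional
hedonic games. In \emph{IJCAI}, pages 182--188, 2021.

\bibitem{FFKV} S.~Fioravanti, M.~Flammini, B.~Kodric, and G.~Varricchio. $\eps$-fractional core
stability in hedonic games. In \emph{NeurIPS}, 2023. arXiv:2311.11101.

\bibitem{FFKV-AAAI} S.~Fioravanti, M.~Flammini, B.~Kodric, and G.~Varricchio. PAC learning and
stabilizing hedonic games: towards a unifying approach. In \emph{AAAI}, pages 5641--5648, 2023.
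arXiv:2301.13756.

\bibitem{HSW92} D.~Helmbold, R.~Sloan, and M.~K. Warmuth. Learning integer lattices.
\emph{SIAM Journal on Computing}, 21(2):240--266, 1992.

\bibitem{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{SZ17} J.~Sliwinski and Y.~Zick. Learning hedonic games. In \emph{IJCAI}, pages
2730--2736, 2017.

\bibitem{Turan41} P.~Tur\'an. On an extremal problem in graph theory (in Hungarian).
\emph{Matematikai \'es Fizikai Lapok}, 48:436--452, 1941.
\end{thebibliography}
\end{document}
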